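# A Change-of-Variables Proof of the Dimensionality Dependent PAC-Bayes Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds relate the generalization error of a linear classifier to its confidence on the training data. Jin and Wang showed that in dimension $d$ the complexity term $\mu^2/2$ of the classical PAC-Bayes margin bound can be lowered to $\frac d2\ln(1+\mu^2/d)$. Their proof applies the PAC-Bayes theorem to Gaussians projected onto the sphere, and estimates the divergence between the projections by the chain rule. We prove the same theorem, with the same constants and uniformity, by one affine substitution in a Gaussian integral. The proof needs neither the projection nor the chain rule, and it does not assume the PAC-Bayes theorem. It also applies to unnormalized margin losses, which are not functions on the sphere.

## 1 Introduction

The generalization of linear classifiers is commonly explained through their margins. Early margin bounds rested on the fat-shattering dimension [1]. PAC-Bayes theory [2] later gave shorter arguments and better constants [3, 4, 5], leading to the Gaussian bound in Langford's tutorial [6]. That bound is the same in every dimension.

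Jin and Wang [7] found that finite dimension always helps. Their bound is strictly sharper than Langford's for every finite $d$ and converges to it as $d\to\infty$. Their proof has one obstacle to overcome. The centered isotropic Gaussian prior best suited to the posterior $\mathcal N(\mu\hat{\mathbf w},I)$ has variance $1+\mu^2/d$, but the prior must be fixed before $\mu$ is chosen. They resolve this by passing to the unit sphere, where all such priors coincide, and then returning to $\mathbb R^d$ to estimate the divergence.

In this paper we ask whether this passage is needed, and show that it is not. We shrink the random weight vector until its second moment equals that of a standard Gaussian. This changes no prediction. In the resulting change of variables the quadratic terms cancel in expectation, and the complexity term is just minus the logarithm of the Jacobian.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 compares the two proofs, and Section 5 concludes. Complete proofs follow the conclusion.

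## 2 Background

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{-1,1\}$, and let $\mathcal S$ consist of $n$ independent examples from $\mathcal D$. We write $E_{\mathcal D}$ and $E_{\mathcal S}$ for averages over an example $(\mathbf x,y)$ drawn from $\mathcal D$ and uniformly from $\mathcal S$. A vector $\mathbf w$ defines the classifier $c_{\mathbf w}(\mathbf x)=\operatorname{sgn}\langle\mathbf w,\mathbf x\rangle$, with any fixed convention for $\operatorname{sgn}0$. Its true and empirical errors are $er_{\mathcal D}(c_{\mathbf w})$ and $er_{\mathcal S}(c_{\mathbf w})$. For a distribution $Q$ of weight vectors, $er_{\mathcal D}(Q)$ and $er_{\mathcal S}(Q)$ are the averages of these errors over $\mathbf w\sim Q$.

For $\mu>0$ and a unit vector $\hat{\mathbf w}$, put $Q(\mu,\hat{\mathbf w})=\mathcal N(\mu\hat{\mathbf w},I)$. The margin of an example is $\gamma=\gamma(\hat{\mathbf w};\mathbf x,y)=y\langle\hat{\mathbf w},\mathbf x\rangle/\|\mathbf x\|$. As usual, formulas involving margins presuppose $\mathbf x\ne0$. Let $\Phi$ be the standard normal distribution function and $\overline\Phi=1-\Phi$.

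The Bernoulli divergence is
$$kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\in[0,\infty],$$
with the usual conventions at the endpoints. It is lower semicontinuous and jointly convex [8, Section 2.7]. Hence for random variables $U,V$ with values in $[0,1]$, Jensen's inequality gives
$$kl(EU\,\|\,EV)\le E\,kl(U\|V).\tag{1}$$

We recall the PAC-Bayes theorem for comparison only. Our proof does not invoke it.

**Theorem 2.1** ([6, 9])**.** *Fix a distribution $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S$, every distribution $Q$ satisfies*
$$kl\big(er_{\mathcal S}(Q)\,\|\,er_{\mathcal D}(Q)\big)\le\frac{KL(Q\|P)+\ln\frac{n+1}\delta}{n}.$$

Taking $P=\mathcal N(0,I)$ and $Q=Q(\mu,\hat{\mathbf w})$ gives Langford's bound, with complexity term $\mu^2/2$. The standard proof of Theorem 2.1 combines a binomial moment estimate, Markov's inequality, a change of measure and (1); see [6, 9, 10]. We borrow this scheme, with an explicit substitution as the change of measure.

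The use of scale invariance in PAC-Bayes bounds is also not ours. It underlies [7], where the factor $1+\mu^2/d$ already appears. Neyshabur et al. [11] use homogeneity to normalize the layers of a network, and Biggs and Guedj [12] trade the scale of a weight vector against the margin threshold. Closest in method, Rouchouse et al. [13] compare two ways to exploit the neuron-wise symmetries of ReLU networks: passing to an invariant representation, and rescaling the prior or posterior in weight space. They relate the two by data processing and find the best rescaling by an iterative algorithm. Quotient parameter spaces are studied further in [14]. In this classification, the proof in [7] is of the first kind and ours is of the second.

## 3 Theoretical Results

Our contribution is a new proof of the following theorem, the main result of [7].

**Theorem 3.1** (Jin and Wang [7])**.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S$, every $\mu>0$ and every unit vector $\hat{\mathbf w}\in\mathbb R^d$ satisfy*
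$$kl\big(er_{\mathcal S}(Q(\mu,\hat{\mathbf w}))\,\|\,er_{\mathcal D}(Q(\mu,\hat{\mathbf w}))\big)\le\frac{\frac d2\ln\left(1+\frac{\mu^2}d\right)+\ln\frac{n+1}\delta}{n}.\tag{2}$$
*Moreover, $er_{\mathcal S}(Q(\mu,\hat{\mathbf w}))=E_{\mathcal S}\overline\Phi(\mu\gamma(\hat{\mathbf w};\mathbf x,y))$.*

The proof represents the stochastic classifier by the weight vector
$$\mathbf W=a(\mathbf Z+\mu\hat{\mathbf w}),\qquad \mathbf Z\sim\mathcal N(0,I),\qquad a=\left(1+\mu^2/d\right)^{-1/2}.$$
The factor $a$ is chosen so that $E\|\mathbf W\|^2=E\|\mathbf Z\|^2$. The map $\mathbf Z\mapsto\mathbf W$ has Jacobian $a^d$, and $-\ln a^d$ is the complexity term in (2).

### 3.1 Unnormalized Margins and the Multiplicative Factor

The usual passage from $Q(\mu,\hat{\mathbf w})$ to the deterministic classifier $c_{\hat{\mathbf w}}$ costs a factor of 2. This factor can be reduced by counting small positive margins as mistakes. However, the event $y\langle\mathbf w,\mathbf x\rangle/\|\mathbf x\|\le\theta$ depends on the length of $\mathbf w$ when $\theta>0$, so it does not survive projection onto the sphere. The dimensionality dependent result [7, Proposition 3.7] uses margins normalized by $\|\mathbf w\|$ instead, together with an additional geometric lemma.

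Our proof stays in $\mathbb R^d$, so it handles the unnormalized loss directly.

**Proposition 3.2.** *Fix $\rho\ge0$ and $\delta\in(0,1)$, and write $\theta_\mu=\rho\sqrt{d+\mu^2}$. With probability at least $1-\delta$ over $\mathcal S$, every $\mu>0$ and every unit vector $\hat{\mathbf w}$ satisfy*
$$kl\big(E_{\mathcal S}\overline\Phi(\mu\gamma-\theta_\mu)\,\|\,E_{\mathcal D}\overline\Phi(\mu\gamma-\theta_\mu)\big)\le\frac{\frac d2\ln\left(1+\frac{\mu^2}d\right)+\ln\frac{n+1}\delta}{n}.\tag{3}$$
*Moreover, $er_{\mathcal D}(c_{\hat{\mathbf w}})\le E_{\mathcal D}\overline\Phi(\mu\gamma-\theta_\mu)/\Phi(\theta_\mu)$.*

The last inequality is [7, Proposition 3.4]. What is added is (3), whose empirical term is an explicit function of the training margins. For $\rho>0$ the factor $1/\Phi(\theta_\mu)$ tends to 1 as $\mu$ grows. The loss differs from that of [7, Proposition 3.7], and we do not claim that either bound dominates the other.

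## 4 Comparison of the Proofs

The only earlier proof of Theorem 3.1 known to us is the original one. Table 1 lists what each argument requires.

**Table 1: Ingredients of the two proofs**

| Ingredient | Proof in [7] | This proof |
|---|---|---|
| Binomial moment, Markov's inequality, convexity of $kl$ | Inside Theorem 2.1 | Written out |
| Change of measure | For general distributions, inside Theorem 2.1 | One affine substitution and Jensen's inequality |
| Gaussians projected onto the sphere | Needed | Not needed |
| A family of priors with a common projection | Needed | Not needed |
| Chain rule for the KL divergence | Needed | Not needed |
| Gaussian computation | KL divergence for unequal variances | Second moment of $\mathbf Z+\mu\hat{\mathbf w}$ |

Both arguments rest on the same symmetry. The original adds a reduction to the sphere and a divergence estimate on top of the PAC-Bayes theorem. Ours is, in its entirety, about as long as the usual proof of that theorem alone. If Theorem 2.1 is granted, as it is in [7], our argument reduces to the single identity (7) below.

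The projection does serve a purpose beyond the theorem. Jin and Wang also use it to examine how tight the complexity term is, a question we do not address.

## 5 Conclusion

The dimensionality dependent margin bound follows from one change of variables, in which the dimension appears as the exponent of a Jacobian. Scale invariance of the classifier is used only at the last step. For this reason the same argument gives a dimensionality dependent bound for unnormalized margin losses.

## Proofs

**Proof of Theorem 3.1.** Let
$$f(\mathbf w)=n\,kl\big(er_{\mathcal S}(c_{\mathbf w})\,\|\,er_{\mathcal D}(c_{\mathbf w})\big)\ge0.$$
Let $\mathbf Z\sim\mathcal N(0,I)$, and let $E$ without a subscript denote expectation over $\mathbf Z$ with the sample held fixed.

*Step 1: the good event.* Fix $\mathbf w$ and put $p=er_{\mathcal D}(c_{\mathbf w})$. The number of training mistakes is binomial with parameters $n$ and $p$. If $0<p<1$, then
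$$E_{\mathcal S\sim\mathcal D^n}\,e^{f(\mathbf w)}=\sum_{k=0}^n\binom nk p^k(1-p)^{n-k}e^{n\,kl(\frac kn\|p)}=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le n+1,$$
since each term of the last sum is a binomial probability. If $p\in\{0,1\}$, then $f(\mathbf w)=0$ almost surely and the same bound holds. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta$ the sample satisfies
$$E\,e^{f(\mathbf Z)}\le\frac{n+1}\delta.\tag{4}$$
This event involves neither $\mu$ nor $\hat{\mathbf w}$. Fix a sample in it.

*Step 2: the substitution.* Given any $\mu$ and $\hat{\mathbf w}$, put $a=(1+\mu^2/d)^{-1/2}$ and $\mathbf W=a(\mathbf Z+\mu\hat{\mathbf w})$. Then
$$E\|\mathbf W\|^2=a^2(d+\mu^2)=d=E\|\mathbf Z\|^2.$$
Substitute $\mathbf w=a(\mathbf z+\mu\hat{\mathbf w})$ and apply Jensen's inequality:
$$E\,e^{f(\mathbf Z)}=\int_{\mathbb R^d}\frac{e^{f(\mathbf w)-\|\mathbf w\|^2/2}}{(2\pi)^{d/2}}\,d\mathbf w=a^d\,E\exp\Big(f(\mathbf W)+\frac{\|\mathbf Z\|^2-\|\mathbf W\|^2}2\Big)\ge a^d\,e^{Ef(\mathbf W)}.\tag{5}$$
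Jensen's inequality applies because the exponent is a nonnegative variable plus an integrable one. By (1), (5) and (4),
$$n\,kl\big(E\,er_{\mathcal S}(c_{\mathbf W})\,\|\,E\,er_{\mathcal D}(c_{\mathbf W})\big)\le Ef(\mathbf W)\le\frac d2\ln\Big(1+\frac{\mu^2}d\Big)+\ln\frac{n+1}\delta.\tag{6}$$
Since $a>0$, we have $c_{\mathbf W}=c_{\mathbf Z+\mu\hat{\mathbf w}}$. The two averaged errors in (6) are therefore those of $Q(\mu,\hat{\mathbf w})$, which proves (2).

Finally, $y\langle\mathbf Z+\mu\hat{\mathbf w},\mathbf x\rangle/\|\mathbf x\|$ has distribution $\mathcal N(\mu\gamma,1)$, so $(\mathbf x,y)$ is misclassified with probability $\overline\Phi(\mu\gamma)$. Averaging over the sample gives the formula for the empirical error. □

**Remark.** A reader willing to quote Theorem 2.1 can replace both steps by applying it to the prior $\mathcal N(0,I)$ and the law $Q'$ of $\mathbf W$, which has the same errors as $Q(\mu,\hat{\mathbf w})$. Writing $\varphi$ for the standard Gaussian density on $\mathbb R^d$, we have
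$$KL\big(Q'\,\|\,\mathcal N(0,I)\big)=E\ln\frac{a^{-d}\varphi(\mathbf Z)}{\varphi(\mathbf W)}=-d\ln a+\frac{E\|\mathbf W\|^2-E\|\mathbf Z\|^2}{2}=\frac d2\ln\Big(1+\frac{\mu^2}d\Big).\tag{7}$$

**Proof of Proposition 3.2.** Redefine a mistake of $\mathbf w$ on $(\mathbf x,y)$ to be the event $y\langle\mathbf w,\mathbf x\rangle/\|\mathbf x\|\le\rho\sqrt d$. The derivation of (6) used only that the loss is a fixed measurable function with values in $\{0,1\}$. Thus (6) holds for this loss, with probability at least $1-\delta$, for all $\mu$ and $\hat{\mathbf w}$ at once. The vector $\mathbf W$ now makes a mistake exactly when
$$y\frac{\langle\mathbf Z+\mu\hat{\mathbf w},\mathbf x\rangle}{\|\mathbf x\|}\le\frac{\rho\sqrt d}a=\theta_\mu.$$
This event has probability $\overline\Phi(\mu\gamma-\theta_\mu)$, which gives (3).

If $c_{\hat{\mathbf w}}$ misclassifies $(\mathbf x,y)$, then $\gamma\le0$, and so $\overline\Phi(\mu\gamma-\theta_\mu)\ge\Phi(\theta_\mu)$. Averaging over $\mathcal D$ gives the last claim. □
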